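\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\V{\mathbf{V}} \def\U{\mathbf{U}} \def\S{\mathbf{S}} \def\T{\mathbf{T}}
\def\Z{\mathbf{Z}} \def\Q{\mathbf{Q}} \def\R{\mathbf{R}}
\def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\G{\mathcal{G}} \def\C{\mathcal{C}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Desc}{\mathrm{Desc}}
\newcommand{\Tup}{\Theta^{\uparrow}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Signed Collider Checks for Bounding Causal Effects\\ without Faithfulness}
\author{Claude}
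\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the causal graph is unknown, local discovery algorithms return the set of
values that an average treatment effect (ATE) can take, but they rely on
faithfulness. The eager collider check of Gupta, Childers and Lipton orients edges
by asking whether conditioning creates a dependence. We ask what the \emph{sign} of
such a dependence identifies when mechanisms are monotone and neither faithfulness
nor sparsity is assumed. We show that, among all causal orders compatible with the
distribution, there is a unique smallest set of nodes that precede the treatment.
For $n$ variables, $n^2$ sign checks find this set, and adjusting for it gives the
sharp upper bound on the ATE for every outcome. For a binary treatment, this result
is nonparametric. In Gaussian models, we decide in polynomial time whether the ATE is
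point identified and whether it can be zero, but the sharp lower bound is NP-hard to
compute. We approximate the width of the ATE set within a factor $n$ and show that a
factor $n^{1-\epsilon}$ is NP-hard. Finally, we give a polynomial-time confidence
interval that is valid at every sample size for all monotone Gaussian models, and
that shrinks at the parametric rate whenever the ATE is point identified.
\end{abstract}

\section{Introduction}

Observational data determine an average treatment effect (ATE) only together with
assumptions on the causal structure. If the graph is unknown, one can report every
value that the ATE takes in some graph compatible with the data. Under causal
sufficiency and faithfulness, the compatible graphs form a Markov equivalence class,
and the resulting set $\Theta^*$ depends only on the structure around the treatment
$X$ \citep{maathuis}.

\citet{gupta} compare two ways of finding that structure. Sequential Discovery (SD)
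propagates orientations through the skeleton. Local Discovery using Eager Collider
Checks (LDECC) looks for independent nodes that become dependent given $X$. The two
methods tolerate different faithfulness violations, so combining them weakens the
assumptions. However, some violations mislead both and cannot be detected
(Example~\ref{ex:wrong}), and neither method orients any edge when there are no
conditional independences (Example~\ref{ex:complete}).

An eager collider check discards the sign of the dependence that it finds. In a
linear model, two positive causes of a common effect compete to explain it, so
conditioning on the effect pushes their association downwards. A negative association
can be observed without first finding an exact independence. This suggests a
question: \emph{if all mechanisms are monotone, what do signed checks say about the
ATE when faithfulness is dropped altogether?} The object to compute is the set $\Tup$
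of ATE values over all monotone models of the distribution. These models need not be
Markov equivalent, and there can be exponentially many of them.

We answer this question with Peeling using Signed Collider Checks (PSCC,
Sec.~\ref{sec:pscc}). PSCC repeatedly marginalizes a node other than $X$ that is
stochastically increasing in the remaining nodes. We prove that the nodes left at the
end do not depend on the choices made, and that adjusting for them gives exactly
$\max\Tup$. PSCC also decides whether all effects of $X$ are point identified. For a
binary treatment, no parametric form is needed. The upper bound remains valid if only
the descendants of $X$ have monotone mechanisms.

The two ends of $\Tup$ differ computationally (Sec.~\ref{sec:comp}). In Gaussian
models, $\min\Tup$ is NP-hard to compute, although PSCC decides whether it is zero
and whether it equals $\max\Tup$. PSCC also approximates the distance between the two
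ends within a factor that is essentially optimal unless $\mathrm{P}=\mathrm{NP}$.

We then compare what monotonicity and faithfulness identify (Sec.~\ref{sec:faith}).
Finally, we show that the Gaussian upper bound is monotone in every entry of the
precision matrix. Running PSCC on a single shifted estimate therefore gives a
uniformly valid confidence interval, with no condition on edge strengths
(Sec.~\ref{sec:finite}).

\section{Related Work}

Local methods for computing $\Theta^*$ or an adjustment set include those of
\citet{maathuis}, \citet{gupta} and \citet{schubert}. \citet{mones} bound the number
of independence tests needed to learn the whole equivalence class. These works use
faithfulness or a part of it. Other works weaken faithfulness
\citep{ramsey,raskutti} or use interventions to relax it \citep{mazaheri}.
Eliminating nodes one at a time is also the basis of recursive causal discovery under
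faithfulness \citep{mokhtarian}.

Our monotonicity assumption is the positive influence of \citet{wellman} and the weak
monotonic effect of \citet{vanderweele}, who derive the signs of effects and biases
from a known graph. \citet{henrion} study the sign of explaining away, and
\citet{manski} bound treatment effects under monotone response and selection. The
monotonic models of \citet{izadi} are monotone in the noise, which is a different
condition.

The closest work is that of \citet{lodhia}. They show that a Gaussian vector follows
a linear model with nonnegative weights exactly when it is conditionally increasing in
sequence. They recover one such order by greedy elimination, and extend this to
samples under assumptions on the weights. We therefore claim no novelty for peeling a
Gaussian distribution. We extend peeling to arbitrary positive distributions, and we
study the causal effects over \emph{all} compatible orders. To our knowledge, the
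sharp bound, the complexity results and the confidence interval are new even for
Gaussians. Our extension combines the monotone Markov chain idea of \citet{holley}
with the view of Gibbs sampling as alternating projections \citep{diaconis}. The
resulting set system is a convex geometry \citep{edelman}.

Faithfulness alone does not give uniformly consistent inference \citep{robins}, and
strong faithfulness is restrictive \citep{uhler}. \citet{strieder} construct
confidence sets under equal error variances, and \citet{zhao} studies how long an
honest interval must be after causal discovery. By contrast, we use sign constraints.

\section{Preliminaries}\label{sec:prelim}

Let $\V$ be a set of $n$ real random variables with distribution $\P$, treatment $X$
and outcome $Y\neq X$. We assume causal sufficiency. The ATE is
$\E[Y\mid do(X=1)]-\E[Y\mid do(X=0)]$. We write $\Pa(A)$ and $\Desc(A)$ for the
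parents and proper descendants of $A$, and we drop braces around singletons.

\begin{assumption}\label{as:pos}
Either (a) $X$ takes the two values $0$ and $1$, all variables are bounded, and $\P$
has the same null sets as the product of its marginals; or (b) $\P$ is a
nondegenerate Gaussian distribution.
\end{assumption}

A function of $\V$ is \emph{increasing} if it is nondecreasing in the coordinatewise
order on some set of probability one. For $A\notin\S$, we write $A\uparrow\S$ if
$\P(A>t\mid\S)$ is increasing for every $t$.

\begin{definition}[Monotone model]
A DAG $\G$ is a \emph{monotone model} of $\P$ if $\P$ is Markov to $\G$ and
$A\uparrow\Pa(A)$ for every node $A$. We denote by $\Tup$ the set of ATE values over
all monotone models of $\P$.
\end{definition}

\begin{assumption}\label{as:mono}
The true DAG $\G^*$ is a monotone model of $\P$.
\end{assumption}

Both assumptions are in force unless stated otherwise. Assumption~\ref{as:mono} holds
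whenever every structural equation is nondecreasing in the parents. Examples are
noisy-OR networks, and logistic or linear models with nonnegative weights. By
definition, $\Tup$ is the sharp identified set.

An order of $\V$ is \emph{monotone} if $A\uparrow\S$ whenever $\S$ is the set of
predecessors of $A$. By the Markov property, every topological order of a monotone
model is monotone. Conversely, the complete DAG of a monotone order is a monotone
model. If $\S$ is the set of predecessors of $X$ in a topological order, the ATE in
that model is
\[
\theta(\S)=\E\big[m(1,\S)-m(0,\S)\big],\qquad m(X,\S)=\E[Y\mid X,\S].
\]
This includes the case $Y\in\S$, where $\theta(\S)=0$.

For Gaussian $\P$, let $K^{\U}$ be the precision matrix of the marginal on $\U$, and
let $K=K^{\V}$. If this marginal follows a linear model with weights $\lambda_{AB}$
on $A\to B$ and noise variances $\sigma_A^2$, then for $A\ne B$,
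\begin{equation}\label{eq:prec}
K^{\U}_{AB}=\sum_{C\in\U}\frac{\lambda_{AC}\lambda_{BC}}{\sigma_C^2}
-\frac{\lambda_{AB}}{\sigma_B^2}-\frac{\lambda_{BA}}{\sigma_A^2}.
\end{equation}
The model is monotone iff all of its weights are nonnegative.

\section{Peeling using Signed Collider Checks (PSCC)}\label{sec:pscc}

In this section, we describe PSCC and prove that its upper bound is sharp
(Thm.~\ref{thm:main}). We then study its computational properties
(Sec.~\ref{sec:comp}) and compare it with SD and LDECC (Sec.~\ref{sec:faith}).
Omitted proofs are in Appendix~\ref{app:pscc}.

\begin{definition}[Signed Collider Check]
A node $A\in\U$ is \emph{peelable} from $\U$ if $A\uparrow\U\setminus A$. A
\emph{signed collider check} (SCC) tests this condition. \emph{Peeling} $A$ replaces
$\U$ by $\U\setminus A$. A set is \emph{reachable} if it can be obtained from $\V$ by
peeling zero or more nodes.
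\end{definition}

In the Gaussian case, $A$ is peelable iff $K^{\U}_{AB}\le0$ for all $B\neq A$. By
\eqref{eq:prec}, a failed check means that colliders $A\to C\leftarrow B$ outweigh any
edge between $A$ and $B$. These colliders may be shielded. A node that passes the
check need not be a sink of $\G^*$, so peeling it can create hidden confounding. The
next result shows that this never blocks another node.

\begin{proposition}[Persistence]\label{prop:persist}
If distinct nodes $A$ and $B$ are peelable from $\U$, then $B$ is peelable from
$\U\setminus A$.
\end{proposition}

The proof resamples $A$ and $B$ alternately. Each step preserves monotonicity, and the
limit integrates out both nodes. Positivity is needed: if $A=B$ and both decrease in a
third variable, then each is peelable only while the other is present.

\begin{proposition}[Closure]\label{prop:closure}
(i) If $\U$ and $\U'$ are reachable, then $\U\cap\U'$ can be obtained from $\U$ by
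peeling.
(ii) Every $\T\subseteq\V$ has a smallest reachable superset $\cl(\T)$. Peeling nodes
outside $\T$ in any order, until none is peelable, finds $\cl(\T)$ with at most $n^2$
SCCs.
(iii) A monotone model exists iff $\cl(\emptyset)=\emptyset$. In that case, the
reachable sets are exactly the initial segments of monotone orders.
\end{proposition}

Call $\S$ \emph{admissible} if it is the set of predecessors of $X$ in some monotone
order, so that $\Tup=\{\theta(\S):\S\text{ admissible}\}$. Define
\[
\S_0=\cl(X)\setminus X,\qquad
\Z=\{Z\notin\cl(X):X\notin\cl(Z)\},\qquad
\S_Z=\cl(\{X,Z\})\setminus X\quad(Z\in\Z).
\]

\begin{proposition}[Minimal admissible sets]\label{prop:adm}
$\S_0$ is the smallest admissible set. A node $Z\notin\S_0$ lies in an admissible set
iff $Z\in\Z$, and then $\S_Z$ is the smallest admissible set containing $Z$.
\end{proposition}

\begin{proposition}[Larger sets give smaller effects]\label{prop:mono}
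Let $\S\subseteq\S'\subseteq\V\setminus X$, with $\S\cup X$ and $\S'\cup X$ reachable.
Then $\theta(\S)\ge\theta(\S')\ge0$. If also $\S'\setminus\S\indep X\mid\S$, then
$\theta(\S)=\theta(\S')$.
\end{proposition}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Input:} treatment $X$, outcome $Y$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Peel nodes other than $X$ until none is peelable. What remains is $\S_0\cup X$.
\item For each $Z\notin\S_0\cup X$, compute $\cl(Z)$. Put $Z$ in $\Z$ if
$X\notin\cl(Z)$.
\item For each $Z\in\Z$, compute $\S_Z$. Set
$w=\sum_{Z\in\Z}\big(\theta(\S_0)-\theta(\S_Z)\big)$.
\end{enumerate}
\textbf{Output:} $\S_0$, $\Z$, and the interval
$\big[\max\{0,\theta(\S_0)-w\},\ \theta(\S_0)\big]$.
\end{minipage}}
\caption{The PSCC algorithm. Step 3 is used only for Gaussian $\P$. Otherwise, the
lower end of the interval is set to $0$.}
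\label{fig:pscc}
\end{figure}

PSCC (Fig.~\ref{fig:pscc}) computes these sets with $O(n^3)$ SCCs. It does not search
over conditioning sets, and its upper bound does not require an order of the nodes in
$\S_0$. As a running example, let $A$, $B$ and the noise terms be independent standard
Gaussians, and let
\begin{equation}\label{eq:run}
X=A+B+\sqrt2\,\varepsilon_X,\qquad
W=\tfrac12(A+B+X)+\tfrac1{\sqrt2}\,\varepsilon_W,\qquad
Y=W+\varepsilon_Y.
\end{equation}
PSCC peels $Y$ and then $W$. It stops there, because $A$ and $B$ are negatively
correlated given $X$. Thus $\S_0=\{A,B\}$, and the upper bound is
$\theta(\S_0)=\frac12$.

\begin{theorem}[Correctness]\label{thm:main}
(i) For every outcome $Y$, we have $\Tup\subseteq[0,\theta(\S_0)]$ and
$\max\Tup=\theta(\S_0)$.
(ii) The ATE is point identified for every outcome iff $Z\indep X\mid\S_0$ for every
$Z\in\Z$.
\end{theorem}

Part (ii) is the counterpart of local orientability in \citet{gupta}. Once PSCC has
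run, it can be checked with fewer than $n$ independence tests.

\begin{remark}\label{rem:weak}
Props.~\ref{prop:persist}, \ref{prop:closure} and \ref{prop:mono} do not use
Assumption~\ref{as:mono}. Suppose only that $A\uparrow\Pa(A)$ in $\G^*$ for
$A\in\Desc(X)$. Then $\V\setminus\Desc(X)$ is reachable, so it contains $\cl(X)$, and
Prop.~\ref{prop:mono} places the true ATE in $[0,\theta(\S_0)]$. The treatment
assignment and the covariate mechanisms can therefore be arbitrary, and we need not
know which nodes are covariates.
\end{remark}

\subsection{Computational complexity of the ATE set}\label{sec:comp}

In this section, $\P$ is Gaussian and is given by a rational covariance matrix. Peeling
a node takes one Schur complement, so PSCC runs in polynomial time. Although the
smallest admissible set is unique, there can be exponentially many maximal ones. The
sets $\S_Z$ nevertheless control all of them. Let $\Delta=\max\Tup-\min\Tup$.

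\begin{theorem}[Zero effects and point identification]\label{thm:gauss}
(i) $0\in\Tup$ iff $X\notin\cl(Y)$.
(ii) $w/n\le\Delta\le w$. In particular, the interval returned by PSCC contains $\Tup$,
and the ATE is point identified iff $w=0$.
\end{theorem}

\begin{theorem}[Hardness of the lower bound]\label{thm:hard}
Computing $\min\Tup$ is NP-hard. For every $\epsilon>0$, approximating $\Delta$ within
a factor $n^{1-\epsilon}$ is NP-hard. Both statements hold even if a monotone model is
supplied with the input.
\end{theorem}

\begin{proof}
Let $F$ be an undirected graph on $\{1,\dots,p\}$ with at least one edge, and write
$i\sim j$ for its edges. Consider the monotone model with $n=2p+2$ nodes, unit noise
variances, and
\[
A_i=\varepsilon_{A_i},\quad X=p\sum_iA_i+\varepsilon_X,\quad
C_i=X+pA_i+\sum_{j\sim i}A_j+\varepsilon_{C_i},\quad
Y=\sum_iC_i+\varepsilon_Y .
\]
By \eqref{eq:prec}, $K_{C_iC_j}=1$ and $K_{A_iA_j}\ge p^2$ for $i\ne j$, and $K_{XA_i}$
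is the degree of $i$. Hence only $Y$ is peelable from $\V$.

For $I\subseteq\{1,\dots,p\}$, let $\U_I=\{X,A_1,\dots,A_p\}\cup\{C_i:i\in I\}$. This
set is closed under taking parents, so \eqref{eq:prec} applies with the same weights.
Every $C_i\in\U_I$ is peelable from $\U_I$, and no $A_i$ is. Moreover,
$K^{\U_I}_{XC_i}=-1$ for $i\in I$, and
\[
K^{\U_I}_{XA_i}=p\cdot\mathbf 1\{i\in I\}+|\{j\in I:j\sim i\}|-p .
\]
So $X$ is peelable from $\U_I$ iff $I$ is an independent set of $F$. It follows that
the admissible sets are exactly the sets $\U_I\setminus X$ with $I$ independent.

Each $C_i$ with $i\notin I$ contributes $1$ to the coefficient of $X$ in
$\E[Y\mid\U_I]$, so $\theta(\U_I\setminus X)=p-|I|$. Thus $\min\Tup$ is the vertex
cover number of $F$, and $\Delta$ is its independence number. For every $\epsilon>0$,
the latter is NP-hard to approximate within $p^{1-\epsilon}$ \citep{zuckerman}. Since
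$n=2p+2$, both claims follow.
\end{proof}

Qualitatively, putting one mediator before the treatment can prevent another from being
put there. The lower bound has to resolve these conflicts, and the upper bound does
not.

\subsection{Comparison with faithfulness}\label{sec:faith}

We now show that signs and independences identify different things.

\begin{example}[SD and LDECC incorrect]\label{ex:wrong}
The true ATE in \eqref{eq:run} is $\frac12$. The same distribution is generated by the
polytree $A\to W\leftarrow B$, $X\leftarrow W\to Y$, with unit weights and noise
variances, and it is faithful to this polytree. Every method that is correct under
faithfulness therefore returns $\{0\}$, and no test of faithfulness can object. The
eager collider check correctly concludes that $A,B\notin\Desc(X)$. The error comes in
the next step, where the separator $W$ is labelled a parent. Every admissible set other
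than $\S_0$ contains $W$ or $Y$, so $\Tup=\{0,\frac12\}$. If the polytree were the true
graph, faithfulness would give the smaller correct set.
\end{example}

\begin{example}[SD and LDECC uninformative]\label{ex:complete}
Take a complete DAG on $V_1,\dots,V_n$, in this order, with unit noise variances and
weights in $[2,3]$; see \citet[Prop.~3.3]{lodhia} for a similar construction. For
almost all weights there is no conditional independence, so SD and LDECC orient
nothing and $0\in\Theta^*$. For $\U=\{V_1,\dots,V_k\}$ and distinct $i,j<k$,
\eqref{eq:prec} gives $K^{\U}_{V_iV_j}\ge4-3>0$. Hence only $V_k$ is peelable from $\U$
when $k\geq3$, and $|\Tup|=1$ for each treatment $V_k$ with $k\ge3$. The inequalities
are strict, so point identification holds on an open set of covariance matrices.
\end{example}

Colliders with marginally independent parents give orientations at \emph{all} positive
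weights, including those at which faithfulness fails.

\begin{proposition}[A graphical condition]\label{prop:uc}
Let $\P$ be Gaussian, and let every edge of $\G^*$ have positive weight. If
$A\to C\leftarrow B$ in $\G^*$ and $A\indep B$, then $A$ and $B$ precede
$C\cup\Desc(C)$ in every monotone order. If every edge at $X$ belongs to such a
collider, then $|\Tup|=1$ for every outcome.
\end{proposition}

\section{Finite-Sample Guarantees}\label{sec:finite}

Let $\P$ be a centered Gaussian distribution. Running PSCC on the sample precision
matrix is unreliable, because a zero entry can be estimated as positive and block a
true sink. We instead shift the whole matrix downwards once and then use exact checks.
A subscript $L$ refers to the Gaussian distribution with precision matrix $L$.

\begin{proposition}[Entrywise monotonicity]\label{prop:entry}
Let $L$ and $K$ be positive definite, with $L\le K$ entrywise. Every monotone order for
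$K$ is monotone for $L$, and $\theta_L(\S)\ge\theta_K(\S)$ for every $\S$ that is
admissible for $K$.
\end{proposition}

\begin{proof}
Let $A$ be last in a monotone order for $K$. Then $L_{AB}\le K_{AB}\le0$ for $B\ne A$,
and $0<L_{AA}\le K_{AA}$. So the weights into $A$ satisfy
$-L_{AB}/L_{AA}\ge-K_{AB}/K_{AA}\ge0$. Also, for all $B,C\ne A$,
\[
L_{BC}-L_{BA}L_{AC}/L_{AA}\le K_{BC}-K_{BA}K_{AC}/K_{AA}.
\]
These are the entries of the two precision matrices on $\V\setminus A$. By induction,
every weight in this order is at least as large for $L$ as for $K$. The ATE is a sum of
products of weights.
\end{proof}

Given i.i.d.\ samples $v_1,\dots,v_N$ with $N\ge n$ and a level $\alpha\in(0,1)$, set
\[
\nu=N-n+1,\quad \widehat K=\nu\Big(\sum_tv_tv_t^\top\Big)^{-1},\quad
\delta=\sqrt{\frac{8\log(2n^2/\alpha)}{\nu}},\quad
d_i=\widehat K_{ii}^{1/2},\quad L=\widehat K-2\delta\,dd^\top .
\]
If $\delta>\frac12$, if $L$ is not positive definite, or if
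$\cl_L(\emptyset)\neq\emptyset$, report $\ell=0$ and $u=\infty$. Otherwise, run PSCC on
$L$ to get $u=\max\Tup_L$ and $w_L$. With $D=\mathrm{diag}(d)$, set
\[
\gamma=\frac{4\delta n}{\lambda_{\min}(D^{-1}LD^{-1})},\qquad
r=\frac{\gamma}{1-\gamma}\sqrt{L_{XX}(L^{-1})_{YY}},\qquad
\ell=\max\{0,u-w_L-r\},
\]
where $\ell=0$ if $\gamma\ge1$. We prove the following in Appendix~\ref{app:finite}.

\begin{theorem}[Confidence interval]\label{thm:ci}
\leavevmode
\begin{enumerate}
\item[(i)] For every monotone Gaussian model and every $N\geq n$, the true ATE lies in
$[\ell,u]$ with probability at least $1-\alpha$.
\item[(ii)] For fixed $K$ and $\alpha$, there are $c$ and $N_0$ such that for
$N\ge N_0$, with probability at least $1-\alpha$, both ends are within $c/\sqrt N$ of
those that PSCC returns on $K$. In particular, the length is then at most $2c/\sqrt N$
if the ATE is point identified.
\item[(iii)] Let $\mu$ be the smallest eigenvalue of $K$ after rescaling to unit
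diagonal, and suppose that $\eta=8\delta n/\mu\le\frac12$. Let $u'$ be any upper
confidence bound, computed from $N'$ samples, that has coverage $1-\alpha$ over all
monotone Gaussian models. Then $\P(u\le u')\ge1-2\alpha-\eta\sqrt{N'}/2$.
\end{enumerate}
\end{theorem}

The constants in (ii) depend on $K$, whereas (iii) is explicit. It says that, at every
$K$, our upper bound competes with any uniformly valid one, at the cost of a factor
$O(n^2\mu^{-2}\log(n/\alpha))$ in the sample size.

\section{Conclusion}

For monotone mechanisms, the signs of conditional dependences give a sharp upper bound
on the ATE without faithfulness, and one adjustment set attains it for all outcomes. In
Gaussian models, point identification is easy to decide, the sharp lower bound is hard
to compute, and uniformly valid inference takes polynomial time. Our results are
theoretical, and we have not evaluated PSCC empirically. Its checks condition on many
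variables, and our finite-sample guarantees cover only Gaussian models. It remains open
to extend these guarantees to other distributions and to allow hidden confounding of
the treatment and the outcome.

\appendix

\section{Omitted proofs for Section~\ref{sec:pscc}}\label{app:pscc}

\subsection{Proof of correctness of PSCC}

Write $\E_{\S}$ for conditional expectation given $\S$. Let $\C$ be the set of
increasing elements of $L^2(\P)$. It is closed, because an $L^2$-convergent sequence has
an almost surely convergent subsequence.

In both cases of Assumption~\ref{as:pos}, $\P$ has the same null sets as a product
measure. Hence an increasing function that depends only on $\S$ is nondecreasing on a
full-measure set of values of $\S$. Indeed, by Fubini's theorem, almost every value of
$\S$ has a full-measure section in the set where the function is monotone, and any two
such sections intersect. Similarly, if $X$ is binary and $f(X,\S)$ is increasing, then
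$f(0,\S)$ and $f(1,\S)$ are almost surely defined, both are increasing, and
$f(0,\S)\le f(1,\S)$.

\begin{lemma}\label{lem:cone}
If $A\uparrow\S$ and $f\in\C$ depends only on $\S\cup A$, then $\E_{\S}f\in\C$.
Consequently, $\E_{\U}$ maps $\C$ into $\C$ for every reachable $\U$.
\end{lemma}

\begin{proof}
On a full-measure set of values $s$, the function $\P(A>t\mid\S=s)$ is nondecreasing in
$s$ for all rational $t$, and hence for all $t$ by right continuity. The conditional
quantile function $q(s,\tau)$ is then nondecreasing in $s$ on this set. We have
$\E[f\mid\S=s]=\int_0^1f(s,q(s,\tau))\,d\tau$. For almost every $s$, the point
$(s,q(s,\tau))$ lies in the set where $f$ is monotone for almost every $\tau$. Comparing
the integrands at two such values $s\le s'$ proves the first claim. The second follows
from the tower property along a peeling sequence.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:persist}]
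The operators $\E_{\U\setminus A}$ and $\E_{\U\setminus B}$ are orthogonal projections
on the square-integrable functions of $\U$. By Lemma~\ref{lem:cone}, both preserve
increasing functions. So, for $f=\mathbf 1\{B>t\}$, every
$f_k=(\E_{\U\setminus A}\E_{\U\setminus B})^kf$ is in $\C$. By the alternating
projection theorem \citep{neumann}, $f_k$ converges in $L^2$ to the projection of $f$
onto the intersection of the two ranges.

Let $\R=\U\setminus\{A,B\}$. An element of this intersection has the form
$g(\R,B)=h(\R,A)$ almost surely. The equality also holds almost everywhere under the
product of the marginals. Thus, for almost every value of $\R$, both sides are
essentially constant. So the intersection consists of the functions of $\R$, and the
limit is $\P(B>t\mid\R)$. Since $\C$ is closed, $B\uparrow\R$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:closure}]
Write $\Q\leadsto\R$ if $\R$ can be obtained from $\Q$ by peeling. Suppose that
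$\Q\leadsto\R$ and that $A$ is peelable from $\Q$. We claim that
$\Q\setminus A\leadsto\R\setminus A$ and $\R\leadsto\R\setminus A$. Follow the peeling
sequence from $\Q$ to $\R$. While $A$ is present, Prop.~\ref{prop:persist} shows that
$A$ stays peelable, and that each step removing another node is also valid with $A$
deleted. If $A$ is itself peeled, the two sequences agree from then on. This proves the
claim.

(i) Let $\V=\U_0\supset\dots\supset\U_k=\U'$ be a peeling sequence. Initially,
$\U_0\leadsto\U\cap\U_0$. Applying the claim with $\Q=\U_{i-1}$ and
$\R=\U\cap\U_{i-1}$ gives, by induction, $\U_i\leadsto\U\cap\U_i$ and
$\U\cap\U_{i-1}\leadsto\U\cap\U_i$. Hence $\U\leadsto\U\cap\U'$.

(ii) By (i), the intersection $\cl(\T)$ of all reachable supersets of $\T$ is reachable.
If the procedure stops at $\U$, then (i) gives $\U\leadsto\cl(\T)$. Only nodes outside
$\T$ are removed in this sequence, so $\U=\cl(\T)$. At most $n$ rounds perform any
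checks, and each performs at most $n$.

(iii) Monotone orders are the reversed peeling sequences from $\V$ to $\emptyset$. If
$\emptyset$ is reachable, then (i) gives $\U\leadsto\emptyset$ for every reachable $\U$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:adm}]
By Prop.~\ref{prop:closure}, a set $\S\not\ni X$ is admissible iff $\S\cup X$ is
reachable and $X$ is peelable from it. In particular, every admissible set contains
$\S_0$. The set $\cl(X)$ can be peeled to $\emptyset$, and by minimality only $X$ can be
peeled first. So $\S_0$ is admissible.

Suppose that $Z\notin\S_0$ lies in an admissible set $\S$. Since $\S$ is reachable,
$\cl(Z)\subseteq\S$, and so $Z\in\Z$. Also $\cl(\{X,Z\})\subseteq\S\cup X$, so
$\S_Z=\cl(\{X,Z\})\cap\S$. Thus $\S_Z\subseteq\S$, and Prop.~\ref{prop:closure}(i) shows
that $X$ is peelable from $\cl(\{X,Z\})$. Hence $\S_Z$ is admissible. Conversely, if
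$Z\in\Z$, then a monotone order with initial segment $\cl(Z)$ places $Z$ before $X$.
\end{proof}

For Gaussian $\P$ and $B\in\U$, let $b_{\U}(A,B)$ be the coefficient of $B$ in
$\E_{\U}A$. This equals $\mathbf 1\{A=B\}$ if $A\in\U$. We have
$\theta(\S)=b_{\S\cup X}(Y,X)$. For $\U\subseteq\U'$, the tower property gives the
omitted-variable formula
\begin{equation}\label{eq:omit}
b_{\U}(A,B)=b_{\U'}(A,B)+\sum_{C\in\U'\setminus\U}b_{\U'}(A,C)\,b_{\U}(C,B).
\end{equation}
If $\U$ and $\U'$ are reachable, every coefficient in \eqref{eq:omit} is nonnegative by
Lemma~\ref{lem:cone}.

\begin{proof}[Proof of Prop.~\ref{prop:mono}]
In the Gaussian case, apply \eqref{eq:omit} with $\U=\S\cup X$, $\U'=\S'\cup X$, $A=Y$
and $B=X$. Under the stated independence, every $b_{\U}(C,X)$ in the sum is zero.

Now let $X$ be binary. By Lemma~\ref{lem:cone}, $m'(X,\S')=\E_{\S'\cup X}Y$ is
increasing. So the functions $h_x=m'(x,\S')$ are increasing, $h_0\le h_1$, and
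$\theta(\S')=\E h_1-\E h_0\ge0$. By the same lemma, $g_x(X,\S)=\E_{\S\cup X}h_x$ is
increasing. The tower property gives $\E[Y\mid X=x,\S]=g_x(x,\S)$. Therefore
\[
\theta(\S)=\E g_1(1,\S)-\E g_0(0,\S)\ \ge\ \E g_1(X,\S)-\E g_0(X,\S)
=\E h_1-\E h_0 .
\]
If $\S'\setminus\S\indep X\mid\S$, then $g_x$ does not depend on $X$, and equality
holds.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Part (i) follows from Props.~\ref{prop:adm} and \ref{prop:mono}.

For (ii), first suppose that some $Z\in\Z$ depends on $X$ given $\S_0$. Take $Y=Z$, so
that $\theta(\S_Z)=0$. In the Gaussian case, the dependence means that
$\theta(\S_0)\neq0$. In the binary case, Lemma~\ref{lem:cone} shows that the law of $Z$
given $(X=1,\S_0)$ stochastically dominates its law given $(X=0,\S_0)$. The two laws
differ with positive probability, and then so do their means. So $\theta(\S_0)>0$. In
both cases, $|\Tup|>1$.

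Next, suppose that $Z\indep X\mid\S_0$ for all $Z\in\Z$. Let $\S$ be admissible, and let
$\R=\S\setminus\S_0\subseteq\Z$. By Prop.~\ref{prop:mono}, it suffices to show that
$\R\indep X\mid\S_0$. This is immediate for Gaussians. In the binary case, let
$\xi=\sum_{Z\in\R}Z$, and let $f(\R)$ be $1$-Lipschitz in the $\ell_1$ norm. Both
$\xi+f$ and $\xi-f$ are increasing, so both $\E[\xi\pm f\mid X,\S_0]$ are nondecreasing
in $X$. Since $\E[\xi\mid X,\S_0]$ does not depend on $X$, neither does
$\E[f\mid X,\S_0]$. Countably many such $f$ determine the conditional law of $\R$, which
proves the independence.
\end{proof}

\subsection{Omitted proofs for computational complexity (Sec.~\ref{sec:comp})}

\begin{proof}[Proof of Thm.~\ref{thm:gauss}]
(i) If $X\notin\cl(Y)$, some monotone order places $Y$ before $X$, so $0\in\Tup$.
Conversely, take a monotone model with zero ATE and delete its zero-weight edges. The
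ATE is a sum of positive terms, one for each directed path from $X$ to $Y$, so there is
no such path. Some topological order therefore places $Y$ before $X$, and
$X\notin\cl(Y)$.

(ii) The sum $w$ has fewer than $n$ terms, each in $[0,\Delta]$, so $w\le n\Delta$. For
the other bound, let $\S$ be admissible. By Prop.~\ref{prop:adm}, each
$Z\in\S\setminus\S_0$ lies in $\Z$ and satisfies $\S_Z\subseteq\S$. Then
\begin{align*}
\theta(\S_0)-\theta(\S)
&=\sum_{Z\in\S\setminus\S_0}b_{\S\cup X}(Y,Z)\,b_{\S_0\cup X}(Z,X)\\
&\le\sum_{Z\in\S\setminus\S_0}b_{\S_Z\cup X}(Y,Z)\,b_{\S_0\cup X}(Z,X)
\ \le\sum_{Z\in\S\setminus\S_0}\big(\theta(\S_0)-\theta(\S_Z)\big)\ \le\ w .
\end{align*}
The equality is \eqref{eq:omit}. The first inequality is \eqref{eq:omit} for
$\S_Z\cup X\subseteq\S\cup X$. The second holds because each summand is one of the
nonnegative terms of \eqref{eq:omit} for $\S_0\cup X\subseteq\S_Z\cup X$.
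\end{proof}

\subsection{Omitted proofs for the comparison with faithfulness (Sec.~\ref{sec:faith})}

\begin{proof}[Proof of Prop.~\ref{prop:uc}]
Fix a topological order $\pi$ of $\G^*$, and let $\Q=\V\setminus(C\cup\Desc(C))$. Both
$\Q$ and $\Q\cup C$ are closed under taking parents, so they are reachable. Let $\U$ be
a reachable set that contains $A$, $B$ and some node outside $\Q$. It suffices to show
that neither $A$ nor $B$ is peelable from $\U$.

Let $H$ be the first node of $\U\setminus\Q$ in $\pi$, and let $\R$ be the set of its
predecessors in $\U$. Then $A,B\in\R\subseteq\Q$. By Prop.~\ref{prop:closure}(i), $\R$
is reachable, and the restriction of $\pi$ is a monotone order for the marginal on $\U$.
By \eqref{eq:omit},
\[
b_{\R}(H,A)\ge b_{\Q}(H,A)\ge b_{\Q\cup C}(H,C)\,b_{\Q}(C,A)>0 .
\]
The last two factors are the total effect of $C$ on $H$ (which is $1$ if $H=C$) and the
weight of $A\to C$. The same argument applies to $B$. So, in the linear model of the
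restricted order, $A$ and $B$ both have positive weights into $H$. The weight between
$A$ and $B$ is zero, since a positive weight would make their covariance positive. Thus
\eqref{eq:prec} gives $K^{\U}_{AB}>0$, as required.

If every edge at $X$ belongs to such a collider, then every admissible set contains
$\Pa(X)$ and avoids $\Desc(X)$. Adjusting for any such set gives the true ATE.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:finite}}\label{app:finite}

\begin{lemma}\label{lem:event}
If $\delta\le\frac12$, the event $\mathcal E$ that
$0\le K_{ij}-L_{ij}\le4\delta d_id_j$ for all $i,j$ has probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
The event is invariant under rescaling the variables, so assume that $K_{ii}=1$. For
fixed $a\neq0$, the ratio $a^\top Ka/a^\top\widehat Ka$ has the law of $\chi^2_\nu/\nu$
\citep[Thm.~3.2.12]{muirhead}. Moreover,
$\P(|\chi_\nu^2/\nu-1|\ge\delta)\le2e^{-\nu\delta^2/8}$ \citep[Ex.~2.11]{wainwright}.
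With probability at least $1-\alpha$, we therefore have
$|a^\top(K-\widehat K)a|\le\delta\,a^\top\widehat Ka$ for the $n^2$ vectors $e_i$ and
$e_i\pm e_j$, $i<j$. The vectors $e_i$ give $|K_{ii}-\widehat K_{ii}|\le\delta d_i^2$,
and hence $d_i^2\in[\frac23,2]$. Polarization then gives
$|K_{ij}-\widehat K_{ij}|\le\delta(d_i^2+d_j^2)/2\le2\delta d_id_j$.
\end{proof}

\begin{lemma}\label{lem:pert}
On $\mathcal E$, if $L$ is positive definite and $\gamma<1$, then
$|\theta_K(\S)-\theta_L(\S)|\le r$ for every $\S\subseteq\V\setminus X$.
\end{lemma}

\begin{proof}
We may assume that $Y\notin\S$. The matrix $D^{-1}(K-L)D^{-1}$ has operator norm at most
$4\delta n$, so $(1-\gamma)L\preceq K\preceq(1+\gamma)L$. Let $M$ and $M'$ be the
precision matrices of $(X,Y)$ given $\S$, under $L$ and $K$ respectively. Each is a
Schur complement of a principal submatrix, so $(1-\gamma)M\preceq M'\preceq(1+\gamma)M$.

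We have $\theta_L(\S)=-M_{XY}/M_{YY}$ and $\theta_K(\S)=-M'_{XY}/M'_{YY}$. The vector
$a=(1,\theta_L(\S))^\top$ satisfies $e_Y^\top Ma=0$. Hence
\[
|\theta_L(\S)-\theta_K(\S)|=\frac{|e_Y^\top(M'-M)a|}{M'_{YY}}
\le\frac{\gamma}{1-\gamma}\sqrt{\frac{a^\top Ma}{M_{YY}}} .
\]
Finally, $a^\top Ma\le M_{XX}\le L_{XX}$, and
$1/M_{YY}=\mathrm{Var}_L(Y\mid X,\S)\le(L^{-1})_{YY}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ci}]
(i) The true ATE is nonnegative, so the default output covers it. It remains to treat
the case where $\delta\leq\frac12$, $\mathcal E$ holds, and $L$ is positive definite.
Let $\S$ be the set of predecessors of $X$ in a topological order of $\G^*$. By
Prop.~\ref{prop:entry}, $\S$ is admissible for $L$ and
$\theta_K(\S)\le\theta_L(\S)\le u$. If $\gamma<1$, then Lemma~\ref{lem:pert} and
Thm.~\ref{thm:gauss}(ii) give $\theta_K(\S)\ge\theta_L(\S)-r\ge u-w_L-r$.

(ii) Let $k_i=K_{ii}^{1/2}$, and suppose that $\delta\le\frac14$. On $\mathcal E$, we
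have $(1-2\delta)d_i^2=L_{ii}\le K_{ii}$, so $d_i^2\le2k_i^2$. Therefore, entrywise,
\begin{equation}\label{eq:sandwich}
L^*:=K-8\delta\,kk^\top\le L\le K .
\end{equation}
Thus $L=K+O(N^{-1/2})$ on $\mathcal E$, and $L$ is positive definite for large $N$. An
order that is not monotone for $K$ has a strictly negative weight, so it is not monotone
for any nearby matrix. Together with Prop.~\ref{prop:entry}, this shows that $L$ and $K$
have the same monotone orders for large $N$. They then have the same sets $\S_0$, $\Z$
and $\S_Z$. Each $\theta(\S)$ is a smooth function of the precision matrix, and
$r=O(N^{-1/2})$. This proves the claim about the ends. If the ATE is point identified,
then $w=0$ by Thm.~\ref{thm:gauss}.

(iii) Since $\mu\le1$, the condition on $\eta$ implies $\delta\le\frac14$, so
\eqref{eq:sandwich} holds on $\mathcal E$. After rescaling by $k$, both $L$ and $L^*$
are within $8\delta n\le\mu/2$ of $K$ in operator norm, so both are positive definite.
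By Prop.~\ref{prop:entry}, both have monotone orders, and
$u\le u^*:=\max\Tup_{L^*}$ on $\mathcal E$. The number $u^*$ is not random, and it is the
ATE of a monotone model with precision matrix $L^*$. Under that model, $u'\ge u^*$ with
probability at least $1-\alpha$.

The eigenvalues of $K^{-1/2}L^*K^{-1/2}$ are all $1$, except for one that equals
$1-\eta_0$, where $\eta_0=8\delta\,k^\top K^{-1}k\le\eta$. The Kullback--Leibler
divergence of $\mathcal N(0,K^{-1})$ from $\mathcal N(0,(L^*)^{-1})$ is therefore
$\frac12(-\eta_0-\log(1-\eta_0))\le\eta^2/2$. By Pinsker's inequality, the two laws of
$N'$ samples are within $\eta\sqrt{N'}/2$ in total variation. So, under $K$, we have
$u'\ge u^*$ with probability at least $1-\alpha-\eta\sqrt{N'}/2$. A union bound with
$\mathcal E$ completes the proof.
\end{proof}

\end{document}
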